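# On the Hierarchy of Optimality Conditions Over Sparse Symmetric Sets with Mixed Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a smooth function over the $s$-sparse vectors of a closed, convex and permutation-invariant set. Beck and Hallak proved that coordinate-wise optimality implies $L$-stationarity when the set is nonnegative or sign-symmetric. We extend this hierarchy to every permutation-invariant closed convex set, and show that the number of coordinate exchanges it requires is exactly a geometric invariant of the set. One exchange suffices under any family of symmetric separable convex constraints, and for any sign-symmetric set with a budget constraint. For generalized polymatroids, such as the unit-sum set, stationarity holds with $4(s-1)/(s+1)$ times the two-coordinate Lipschitz constant ($s\ge3$), and this factor is sharp. Under separable constraints, we also reduce the cost of a sparse projection from $s+1$ convex projections to $O(\log s)$.

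## 1 Introduction

### 1.1 Problem Formulation

Let $1\le s<n$ and $C_s=\{x\in\mathbb R^n:\|x\|_0\le s\}$. We study the problem

$$(P)\qquad \min\{f(x):x\in D\},\qquad D=B\cap C_s,$$

under two standing assumptions.

**[A]** $f:\mathbb R^n\to\mathbb R$ has a Lipschitz continuous gradient, with constant $L(f)$.

**[B]** $B$ is closed, convex and *type-1 symmetric* (invariant under permutations of the coordinates), and $D\neq\emptyset$.

Such a set is *nonnegative* if $B\subseteq\mathbb R^n_+$, and *type-2 symmetric* if it is also invariant under sign changes of individual coordinates.

### 1.2 Literature Review

Beck and Eldar [1] compared coordinate-wise (CW) optimality with $L$-stationarity for $B=\mathbb R^n$. Beck and Hallak [2, Theorem 6.1] treated nonnegative and type-2 sets. They showed that a basic feasible point which is not improved by one particular swap of coordinates is $L_2(f)$-stationary, where $L_2(f)$ is the Lipschitz constant for pairs of coordinates. Lu's strong stationarity theory [9] and the recent CW method in [7] assume the same two classes. Further optimality conditions appear in [5].

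For a general type-1 set, a sparse projection can be found with $s+1$ convex projections [2, Theorem 4.1]. This procedure is used in [11] to reach $L$-stationary points. A greedy projection method for the unit-sum set is given in [8]. Reflection groups and majorization were applied to sparse symmetric sets in [4, 6].

The hierarchy of [2] leaves out the unit-sum set, boxes $[\ell,u]^n$ with $\ell<0<u\ne-\ell$, and the usual constraints on portfolios with short positions. In these sets an entry cannot simply change its sign, so the number of positive entries becomes an additional combinatorial variable. The question is whether the hierarchy survives.

We answer it by associating with $B$ an *exchange number* $m(B)\in\{1,\dots,s\}$. Our main result, Theorem 6.1, states that CW optimality with $m$ exchanges implies $L(f)$-stationarity for every $f$ if and only if $m\ge m(B)$. The table lists the constants obtained in Theorems 6.1 and 6.2. Its first row is the theorem of Beck and Hallak.

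| $B$ | $m(B)$ | stationarity constant |
|---|---|---|
| nonnegative or type-2 | $1$ | $L_2(f)$ |
| box | $1$ | $L_2(f)$ |
| generalized polymatroid, $s\ge3$ | $1$ | $\frac{4(s-1)}{s+1}L_2(f)$ |
| defined by separable convex constraints | $1$ | $L_{s+1}(f)$ |
| type-2 with a budget constraint | $1$ | $L_{s+1}(f)$ |
| any type-1 set | at most $s$ | $L_{s+m(B)}(f)$ |

### 1.3 Paper Layout

Section 2 collects preliminaries. Section 3 defines the exchange number and computes it for several classes. Section 4 relates it to sparse projections. Section 5 characterizes $L$-stationarity. Section 6 proves the hierarchy and gives examples that limit further improvement.

### 1.4 Notation

The sets $I_+(x)$ and $I_-(x)$ index the positive and negative entries of $x$, and $n_\pm(x)=|I_\pm(x)|$. A vector is *sorted* if its entries are nonincreasing, and $x^\downarrow$ is the sorted rearrangement of $x$. The unit-sum set is $\Delta'_n=\{x:\mathbf 1^Tx=1\}$, and $P_D(z)$ is the set of points of $D$ nearest to $z$. Throughout, $r=n-s$.

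We write $y\succeq v$ if $z^Ty\ge z^Tv$ for every sorted $z$. Equivalently, each initial partial sum of $y$ is at least that of $v$, and the total sums agree. For sorted vectors this is majorization [10].

## 2 Mathematical Preliminaries

### 2.1 Basic Feasibility and L-Stationarity

We recall some notions from [2]. A point $x\in D$ has *full support* if $\|x\|_0=s$. A *super support* of $x$ is a set of $s$ indices containing its support. The point is *basic feasible* (BF) if $\nabla f(x)^T(y-x)\ge0$ for every $y\in B$ supported in a super support of $x$. For $L>0$, it is *$L$-stationary* if

$$x\in P_D\big(x-\tfrac1L\nabla f(x)\big).$$

Optimal solutions and $L$-stationary points are BF [2, Theorem 5.1 and Lemma 5.2]. The parameter $L$ is always positive below.

### 2.2 Block Lipschitz Constants

Let $L_j(f)\le L(f)$ be the least constant such that

$$\|\nabla_Tf(x+d)-\nabla_Tf(x)\|\le L_j(f)\|d\|\qquad\text{for all }x,\quad |T|\le j,\quad \|d\|_0\le j.$$

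As in [2, (2.4)], $d$ need not be supported in $T$. This convention matters only in Theorem 6.2(b).

**Lemma 2.1 (descent lemma for sums).** *If $d=\sum_hd^h$ and $\|d^h\|_0\le j$ for all $h$, then*

$$f(x+d)\le f(x)+\nabla f(x)^Td+\frac{L_j(f)}2\Big(\sum_h\|d^h\|\Big)^2.$$

*Proof.* Pass from $x$ to $x+\tau d$ by adding the vectors $\tau d^h$ one at a time. For any $j$-sparse $v$, this gives

$$v^T(\nabla f(x+\tau d)-\nabla f(x))\le\tau L_j(f)\|v\|\sum_h\|d^h\|.$$

Sum over $v=d^h$ and integrate over $\tau\in[0,1]$. □

### 2.3 Sign Levels

For $k=0,\dots,s$, define the closed convex set

$$D_k=\{y\in B:\ y_1,\dots,y_k\ge0,\quad y_{k+1}=\dots=y_{k+r}=0,\quad y_{k+r+1},\dots,y_n\le0\}.$$

For other integers $k$, set $D_k=\emptyset$. Let $\delta_z(k)=\min_{y\in D_k}\|y-z\|^2$, with $\min\emptyset=\infty$. We call $k$ a *level* of $y\in D$ if $n_+(y)\le k\le s-n_-(y)$. The levels of $y$ form a nonempty interval.

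**Lemma 2.2.** *Let $z$ be sorted and $y\in D$. Then $y^\downarrow\in D_k$ if and only if $k$ is a level of $y$, and in that case $\|y-z\|^2\ge\delta_z(k)$. Consequently, the squared distance from $z$ to $D$ is $\min_k\delta_z(k)$, and the projection of $z$ onto any nonempty $D_k$ is sorted.*

*Proof.* The first claim follows by counting signs. The rearrangement inequality gives $\|y^\downarrow-z\|\le\|y-z\|$. The rest follows from this and from the uniqueness of projections onto convex sets. □

This is the order preservation argument of [2], with the signs recorded.

## 3 The Exchange Number of a Symmetric Set

### 3.1 The Exchange Property

**Definition 3.1 (exchange number).** Let $m\ge1$. The set $B$ has the *$m$-exchange property* if the following holds whenever $a<k$, $k+m\le b$, $u\in D_a$ and $w\in D_b$. There exist $t\in[0,1]$, finitely many points $y^h$ in

$$W=D_k\cup\dots\cup D_{k+m-1},$$

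and weights $\theta_h>0$ summing to one, such that

$$\sum_h\theta_hy^h\succeq(1-t)u+tw,\qquad \sum_h\theta_h\|y^h\|^2\le(1-t)\|u\|^2+t\|w\|^2.\tag{3.1}$$

The least such $m$ is the *exchange number* $m(B)$. Its dependence on $s$ is suppressed.

The property persists as $m$ increases and is vacuous for $m=s$. Hence $m(B)\le s$. Expanding the squares shows that (3.1) implies

$$\sum_h\theta_h\|y^h-z\|^2\le(1-t)\|u-z\|^2+t\|w-z\|^2\qquad\text{for every sorted }z.\tag{3.2}$$

### 3.2 Sets with Exchange Number One

**Definition 3.2 (moment sets).** $B$ is a *moment set* if

$$B=\Big\{x:\sum_{l=1}^n\varphi(x_l)\le\gamma_\varphi\ \text{ for all }\varphi\in\Phi\Big\}$$

for some family $\Phi$, possibly infinite, of convex functions $\varphi:\mathbb R\to\mathbb R$.

This class is closed under intersection. It contains $\Delta'_n$, all boxes $[\ell,u]^n$, all $\ell_p$ balls ($p\ge1$), and the sets given by separate bounds on $\sum_l[x_l]_+$ and $\sum_l[-x_l]_+$. Its analysis rests on a way of shortening a nonnegative vector.

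**Lemma 3.1 (compression lemma).** *Let $v\in\mathbb R^M_+$ and $1\le N\le M$. There is $v'\in\mathbb R^N_+$ such that, for every convex $\varphi$ and every sorted $c\in\mathbb R^M$,*

$$\sum_{l=1}^N\varphi(v'_l)\le\frac NM\sum_{l=1}^M\varphi(v_l),\qquad \sum_{l=1}^Nc_lv'_l\ge\frac NM\sum_{l=1}^Mc_lv_l.$$

*Proof.* Set $v'_l=\int_{l-1}^lv_{\lceil\tau M/N\rceil}\,d\tau$. The first inequality follows from Jensen's inequality. Since $v\ge0$ and $c_{\lceil\tau\rceil}\ge c_{\lceil\tau M/N\rceil}$,

$$\sum_{l=1}^Nc_lv'_l\ge\int_0^Nc_{\lceil\tau M/N\rceil}v_{\lceil\tau M/N\rceil}\,d\tau=\frac NM\sum_{l=1}^Mc_lv_l.\qquad\square$$

**Theorem 3.1.** *We have $m(B)=1$ in each of the following cases:*

*(a) $B$ is nonnegative.*

*(b) $B=\{x\in B':\mathbf 1^Tx\in J\}$, where $B'$ is closed, convex and type-2 symmetric, and $J\subseteq\mathbb R$ is a closed interval, possibly a point or all of $\mathbb R$.*

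*(c) $B$ is a moment set.*

*In case (c), $\delta_z(k)$ is a convex function of $k$ for every sorted $z$.*

*Proof.* Let $a<k<b$, $u\in D_a$ and $w\in D_b$. In each case we satisfy (3.1) with a single point $y\in D_k$.

(a) Here $u\in D_k$, so take $y=u$ and $t=0$.

(b) The vectors

$$\tilde u=u+\sum_{l=a+1}^k|u_{l+r}|(e_l+e_{l+r}),\qquad \tilde w=w-\sum_{l=k+1}^bw_l(e_l+e_{l+r})$$

are signed permutations of $u$ and $w$. They therefore lie in $B'$, and both satisfy the sign conditions of $D_k$. Put

$$\alpha=\sum_{l=a+1}^k|u_{l+r}|,\qquad\beta=\sum_{l=k+1}^bw_l.$$

Choose $t\in[0,1]$ with $(1-t)\alpha=t\beta$, and set $y=(1-t)\tilde u+t\tilde w$. Then $\mathbf 1^Ty=(1-t)\mathbf 1^Tu+t\mathbf 1^Tw\in J$, so $y\in D_k$. The norm inequality in (3.1) holds by convexity. For sorted $z$, the numbers $z_l+z_{l+r}$ are nonincreasing in $l$. Hence

$$z^T\big(y-(1-t)u-tw\big)\ge\big((1-t)\alpha-t\beta\big)(z_k+z_{k+r})=0.$$

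(c) Let $t=(k-a)/(b-a)$, and define $y$ as follows.

- For $l\le a$ and for $l>b+r$, let $y_l=(1-t)u_l+tw_l$.
- Let $(y_{a+1},\dots,y_k)$ be the compression of $(w_{a+1},\dots,w_b)$ given by Lemma 3.1.
- Let $y_{k+1}=\dots=y_{k+r}=0$.
- Reading the indices in decreasing order, let $(-y_{b+r},\dots,-y_{k+r+1})$ be the compression of $(-u_{b+r},\dots,-u_{a+r+1})$.

Then $y$ satisfies the sign conditions of $D_k$. The ratio $N/M$ equals $t$ in the first compression and $1-t$ in the second. In the range $a<l\le b+r$, each of $u,w,y$ has exactly $r$ entries that take no part in the compressions, and these are zero. Thus, for every convex $\varphi$,

$$\sum_l\varphi(y_l)\le(1-t)\sum_l\varphi(u_l)+t\sum_l\varphi(w_l).$$

This proves $y\in B$, and the choice $\varphi(\tau)=\tau^2$ gives the norm inequality.

For sorted $z$, apply Lemma 3.1 to the two compressions with $c=(z_{a+1},\dots,z_b)$ and $c=(-z_{b+r},\dots,-z_{a+r+1})$, respectively. We obtain $z^Ty\ge(1-t)z^Tu+tz^Tw$, which completes (3.1).

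Finally, minimizing (3.2) over $u$ and $w$ gives $\delta_z(k)\le(1-t)\delta_z(a)+t\delta_z(b)$. □

### 3.3 Generalized Polymatroids

Write $x_0=-\mathbf 1^Tx$, $e_0=0$ and $x(T)=\sum_{l\in T}x_l$. The set $B$ is a *generalized polymatroid* if $\{(x_0,x):x\in B\}$ is the base polyhedron of a submodular function, which may take the value $+\infty$. Examples are $\Delta'_n$, the leverage-constrained set $\{x\in\Delta'_n:\|x\|_1\le\gamma\}$, the slab $\{x:\mathbf 1^Tx\in J\}$, and their intersections with boxes. We use two standard properties [12, Chapter 4].

**(G1)** The functions $F(T)=\sup_{x\in B}x(T)$ and $G(T)=\sup_{x\in B}(-x(T))$ are submodular, and $B=\{x:-G(T)\le x(T)\le F(T)\text{ for all }T\subseteq\{1,\dots,n\}\}$.

**(G2)** Let $x,y\in B$ and $k\in\{0,\dots,n\}$ satisfy $y_k>x_k$. Then there is $l\in\{0,\dots,n\}$ with $y_l<x_l$ such that $x+\varepsilon(e_k-e_l)$ and $y-\varepsilon(e_k-e_l)$ belong to $B$ for all small $\varepsilon>0$.

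**Lemma 3.2.** *A type-1 symmetric generalized polymatroid is a moment set.*

*Proof.* By symmetry, $F(T)=F_{|T|}$. If $F_j=\infty$ for all $0<j<n$, the upper bounds in (G1) reduce to at most one bound on $\mathbf 1^Tx$.

Otherwise all $F_j$ are finite, because the sets on which $F$ is finite are closed under unions and intersections. Submodularity then makes $j\mapsto F_j$ concave. Since $\sum_l[x_l-\tau]_+=\max_T(x(T)-\tau|T|)$, the upper bounds imply

$$\sum_l[x_l-\tau]_+\le\max_{0\le j\le n}(F_j-\tau j)\qquad\text{for all }\tau\in\mathbb R.$$

Conversely, taking $\tau$ to be a supergradient of $j\mapsto F_j$ at $|T|$ recovers $x(T)\le F(T)$. The lower bounds are handled by applying this argument to $-x$. □

## 4 Sparse Projection Over Symmetric Sets

### 4.1 Barriers Between Levels

The next two lemmas show that the $m$-exchange property fails exactly when $m$ consecutive levels can separate a point from a better one.

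**Lemma 4.1.** *Let $m\ge m(B)$, let $u,w,W$ be as in Definition 3.1, and let $z$ be sorted. Suppose that one of $u,w$, denoted by $x$, is sorted and lies outside $W$, and that the other is strictly closer to $z$. Then some point of $W$ is strictly closer to $z$ than $x$.*

*Proof.* Suppose $x=u$. If $t=0$ in (3.1), then (3.2), applied with $u$ in place of $z$, forces every $y^h$ to equal $u$. This contradicts $u\notin W$. Hence $t>0$, and the right-hand side of (3.2) is smaller than $\|u-z\|^2$. If $x=w$, the same argument gives $t<1$ and the same conclusion. □

**Lemma 4.2 (barrier lemma).** *If $1\le m<m(B)$, there are a sorted $z$ and an index $k$ such that the numbers*

$$\mu_-=\min_{l<k}\delta_z(l),\qquad\mu_0=\min_{k\le l<k+m}\delta_z(l),\qquad\mu_+=\min_{l\ge k+m}\delta_z(l)$$

*satisfy $\max\{\mu_-,\mu_+\}<\mu_0$ and $\mu_-\ne\mu_+$.*

*Proof.* Let $u,w,W$ violate Definition 3.1. We first find a sorted $z$ with $\max\{\mu_-,\mu_+\}<\mu_0$. If $W=\emptyset$, any sorted $z$ will do. Otherwise, let $K$ be the set of pairs $(v,\rho)$ such that

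$$\sum_h\theta_hy^h\succeq v,\qquad\sum_h\theta_h\|y^h\|^2\le\rho$$

for some convex combination of points $y^h\in W$. This set is convex.

It is also closed. Indeed, by convexity one point from each nonempty level set $D_l$, $k\le l<k+m$, suffices. Given a convergent sequence in $K$, pass to a subsequence along which the weights converge. Points whose weights have positive limits remain bounded, and may be assumed to converge. For the other points, $\|\theta_hy^h\|\le\sqrt{\theta_h\rho}\to0$, so they can be dropped in the limit.

By assumption, $K$ misses the segment joining $(u,\|u\|^2)$ and $(w,\|w\|^2)$. Strict separation gives $(c,\gamma)$ with

$$\sup_{(v,\rho)\in K}(c^Tv-\gamma\rho)<\min\{c^Tu-\gamma\|u\|^2,\ c^Tw-\gamma\|w\|^2\}.$$

The directions $(0,1)$ and $(e_{l+1}-e_l,0)$ are recession directions of $K$. Hence $\gamma\ge0$ and $c$ is sorted. Since $\rho\ge0$ on $K$, we may increase $\gamma$ slightly and assume $\gamma>0$. With $z=c/(2\gamma)$, the inequality shows that both $u$ and $w$ are strictly closer to $z$ than $W$ is, as required.

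It remains to break a possible tie $\mu_-=\mu_+$. Let $w^*$ be a sorted point attaining $\mu_+$, so that $w^*\in P_D(z)$. It belongs to no $D_l$ with $l<k$, because its levels form an interval and $w^*\notin W$. For $0<\varepsilon<1$, the vector $z'=(1-\varepsilon)z+\varepsilon w^*$ is sorted. Every $y\in D\setminus\{w^*\}$ satisfies

$$\|y-z'\|^2-\|w^*-z'\|^2=(1-\varepsilon)\big(\|y-z\|^2-\|w^*-z\|^2\big)+\varepsilon\|y-w^*\|^2>0.$$

Thus $\mu_+<\mu_-$ at $z'$. For small $\varepsilon$, both remain below $\mu_0$ by continuity. □

### 4.2 Sparse Projection Onto Moment Sets

The convexity in Theorem 3.1 allows a bisection over the $s+1$ candidate supports of [2]. A related property, concerning the size of the support rather than its signs, is used in [3] to compute proximal mappings.

For sorted $z$, let $y^k$ be the nearest point to $z$ among the points of $B$ supported in

$$T_k=\{1,\dots,k\}\cup\{k+r+1,\dots,n\}.$$

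Computing $y^k$ takes one convex projection in dimension $s$.

**Algorithm 1: Sparse projection onto a moment set**

**Input:** a sorted $z\in\mathbb R^n$. **Output:** a point of $P_D(z)$.

1. Set $a=0$ and $b=s$.
2. While $a<b$, set $k=\lfloor(a+b)/2\rfloor$, compute $y^k$ and $y^{k+1}$, and use the first applicable rule:
   - If $n_+(y^l)>l$ for some $l\in\{k,k+1\}$, set $a=k+1$.
   - If $n_-(y^l)>s-l$ for some $l\in\{k,k+1\}$, set $b=k$.
   - If $\|y^{k+1}-z\|<\|y^k-z\|$, set $a=k+1$.
   - Otherwise, set $b=k$.
3. Return $y^a$.

**Theorem 4.1.** *If $B$ is a moment set, Algorithm 1 returns a point of $P_D(z)$ using at most $2\lceil\log_2(s+1)\rceil+1$ convex projections.*

*Proof.* We show that $[a,b]$ always contains the smallest minimizer $k^*$ of the convex function $\delta_z$.

By rearrangement and uniqueness, the restriction of $y^l$ to $T_l$ is sorted. Hence $y^l\notin D_l$ exactly when $n_+(y^l)>l$ or $n_-(y^l)>s-l$. In either case, uniqueness gives $\|y^l-z\|^2<\delta_z(l)$. In the first case all levels of $y^l$ exceed $l$, so Lemma 2.2 and convexity give $k^*>l$. In the second case they give $k^*<l$. This justifies the first two rules.

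If neither rule applies, then $\delta_z(l)=\|y^l-z\|^2$ for $l=k,k+1$, and convexity justifies the last two rules. There are at most $\lceil\log_2(s+1)\rceil$ iterations. At termination, $y^a\in D$ and $\|y^a-z\|^2\le\delta_z(k^*)$. □

**Remark 4.1 (general sets need $s+1$ projections).** Let $n\ge2s$. Consider a deterministic method that is valid for all type-1 sets and accesses $B$ only by projecting onto its restrictions to index sets.

Take $z=2(\mathbf 1_s,0,-\mathbf 1_s)$, and let $v^k$ be the unit vector supported in $T_k$ that is a positive multiple of $z$ there. Let $U$ be the Euclidean unit ball, and let $B^k$ be the convex hull of $U$ and all permutations of $(1+\varepsilon)v^k$. A query can distinguish $B^k$ from $U$ only if its unit direction has inner product greater than $1/(1+\varepsilon)$ with a permutation of $v^k$. For small $\varepsilon$, each query does so for at most one $k$.

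After $s$ queries, some $B^k$ is therefore indistinguishable from $U$. However, $(1+\varepsilon)v^k$ is strictly closer to $z$ than every point of $U\cap C_s$. The method thus needs $s+1$ queries in the worst case.

## 5 Optimality Conditions I: Stationarity-Based Conditions

Fix $x\in D$ and let $g=\nabla f(x)$. Define $R(x)=0$ and

$$R(y)=-\frac{2g^T(y-x)}{\|y-x\|^2}\qquad(y\ne x).$$

For $z=x-g/L$,

$$\|y-z\|^2-\|x-z\|^2=\Big(1-\frac{R(y)}L\Big)\|y-x\|^2.\tag{5.1}$$

Hence $x$ is $L$-stationary exactly when $R\le L$ on $D$. We will show that it suffices to check a neighborhood of $x$.

**Definition 5.1 ($m$-exchange neighborhood).**

$$\mathcal N_m(x)=\{y\in D:\ |I_+(x)\cup I_+(y)|+|I_-(x)\cup I_-(y)|\le s+m\}.$$

For a point with full support, this means that at most $m$ indices enter the support or change sign. Every $y\in\mathcal N_m(x)$ satisfies $\|y-x\|_0\le s+m$. Writing $p=n_+(x)$ and $q=n_-(x)$, we also have $n_+(y)+q\le s+m$ and $p+n_-(y)\le s+m$. Therefore

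$$\text{every }y\in\mathcal N_m(x)\text{ has a level in }[p-m,\ s-q+m].\tag{5.2}$$

In the rest of this section we relabel the coordinates so that $x$ is sorted and $g_l\le g_{l+1}$ whenever $x_l=x_{l+1}$. Let $x^+$ be obtained from $x$ by swapping entries $p$ and $p+1$, and $x^-$ by swapping entries $n-q$ and $n-q+1$. Set $x^+=x$ if $p=0$, and $x^-=x$ if $q=0$. Counting signs shows that $\mathcal N_m(x)$ contains $x^\pm$ and every $D_k$ with $p-m\le k\le s-q+m$.

**Lemma 5.1.** *Let $x$ be BF, and let $L\ge\max\{R(x^+),R(x^-)\}$. Then $z=x-g/L$ is sorted, and $\delta_z(k)=\|x-z\|^2$ for $p\le k\le s-q$.*

*Proof.* If $x_l=x_{l+1}$, then $z_l\ge z_{l+1}$ by the labeling. Otherwise, let $y$ be obtained by swapping these two entries. If both are nonzero, basic feasibility gives $R(y)\le0$. If one is zero, then $y\in\{x^+,x^-\}$. In both cases (5.1) gives

$$0\le\|y-z\|^2-\|x-z\|^2=2(x_l-x_{l+1})(z_l-z_{l+1}).$$

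Thus $z$ is sorted. For $p\le k\le s-q$, we have $x\in D_k$, and $T_k$ is a super support of $x$. Hence $R\le0$ on $D_k$, and (5.1) gives the second claim. □

**Lemma 5.2.** *Let $x$ be BF. Then $R$ attains its maximum over $\mathcal N_m(x)$ at a point of*

$$E=\{x,x^+,x^-\}\cup\bigcup_{h=1}^m\big(D_{p-h}\cup D_{s-q+h}\big).$$

*Proof.* The sets $D_k$ in this union are closed and do not contain $x$. On each of them, $R$ is continuous and tends to zero at infinity. Since $R(x)=0$, it attains a maximum $\lambda\ge0$ on $E$.

Let $L>\lambda$ and $z=x-g/L$. By Lemma 5.1 and (5.1), $z$ is sorted and $\delta_z(k)\ge\|x-z\|^2$ for $p-m\le k\le s-q+m$. By (5.2), Lemma 2.2 and (5.1), we get $R\le L$ on $\mathcal N_m(x)$. Now let $L\downarrow\lambda$. □

We denote this maximum by $\lambda_m(x)$, and call any maximizer in $\mathcal N_m(x)$ a *critical $m$-neighbor*. Finding one for $m=1$ requires comparing $x$ with two swaps and maximizing the ratio $R$ over two convex sets. This computation uses $f$ only through $g$, and it involves no Lipschitz constant.

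**Theorem 5.1 ($L$-stationarity characterization).** *Let $m\ge m(B)$. A point $x\in D$ is $L$-stationary if and only if it is BF and $\lambda_m(x)\le L$.*

*Proof.* Necessity follows from Section 2.1 and (5.1). Conversely, suppose that $x$ is BF and $\lambda_m(x)\le L$. Then $z=x-g/L$ is sorted, and no point of $\mathcal N_m(x)$ is strictly closer to $z$ than $x$.

If $x\notin P_D(z)$, Lemma 2.2 gives a strictly closer point $v\in D_l$ for some $l$. Necessarily $l>s-q+m$ or $l<p-m$.

- In the first case, apply Lemma 4.1 with $u=x\in D_{s-q}$, $w=v$ and $k=s-q+1$.
- In the second case, apply it with $u=v$, $w=x\in D_p$ and $k=p-m$.

In both cases $x\notin W$ and $W\subseteq\mathcal N_m(x)$. The lemma produces a strictly closer point in $\mathcal N_m(x)$, a contradiction. □

**Corollary 5.1.** *If $B$ is a moment set, a BF point with $\|x\|_0<s$ is $L$-stationary for every $L>0$.*

*Proof.* Each of $x^\pm$ is supported in a super support of $x$, so $R(x^\pm)\le0$. For any $L>0$, Lemma 5.1 gives $\delta_z(p)=\delta_z(p+1)=\|x-z\|^2$. By convexity, this is the minimum of $\delta_z$. □

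For nonnegative and type-2 sets, the same conclusion is [2, Theorem 5.5].

## 6 Optimality Conditions II: Coordinatewise-Based Conditions

### 6.1 The Hierarchy

**Definition 6.1 ($m$-CW points).** A BF point $x$ is a *simple $m$-CW point* if $f(x)\le f(y)$ for at least one critical $m$-neighbor $y$. It is a *full $m$-CW point* if $f(x)\le f(y)$ for all $y\in\mathcal N_m(x)$.

Every optimal solution is a full $m$-CW point, and every full $m$-CW point is a simple one. The simple condition is certified by a single comparison of function values.

**Theorem 6.1 (hierarchy over type-1 symmetric sets).** *For $m\ge1$, the following claims are equivalent:*

*(a) $m\ge m(B)$.*

*(b) For every $f$ satisfying [A], each simple $m$-CW point is $L$-stationary for all $L\ge L_{s+m}(f)$.*

*(c) For every $f$ satisfying [A], each full $m$-CW point is $L$-stationary for all $L\ge L(f)$.*

*In particular, (b) holds with $m=1$ for all the sets in Theorem 3.1.*

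*Proof.* (a) ⇒ (b). Let $y$ be a critical $m$-neighbor with $f(x)\le f(y)$. Since $\|y-x\|_0\le s+m$, Lemma 2.1 gives

$$0\le g^T(y-x)+\tfrac12L_{s+m}(f)\|y-x\|^2.$$

Thus $\lambda_m(x)=R(y)\le L_{s+m}(f)$, and Theorem 5.1 applies.

(b) ⇒ (c). This follows from $L_{s+m}(f)\le L(f)$.

(c) ⇒ (a). Suppose $m<m(B)$. Take $z$ and $k$ from Lemma 4.2, and let $f(y)=\frac12\|y-z\|^2$, so that $L(f)=1$. Let $x$ be a sorted point attaining the larger of $\mu_-$ and $\mu_+$. Since this value is below $\mu_0$, the point $x$ has no level in $[k,k+m-1]$.

If $x$ attains $\mu_-$, its largest level is at most $k-1$. By (5.2), each point of $\mathcal N_m(x)$ then has a level at most $k+m-1$. If $x$ attains $\mu_+$, its smallest level is at least $k+m$, and each point of $\mathcal N_m(x)$ has a level at least $k$. In both cases, Lemma 2.2 shows that $x$ minimizes $f$ over $\mathcal N_m(x)$.

If $y\in B$ is supported in a super support of $x$, then $x+\varepsilon(y-x)\in\mathcal N_m(x)$ for small $\varepsilon>0$. Hence $x$ is BF, and so it is a full $m$-CW point. But $x-\nabla f(x)=z$, and $x\notin P_D(z)$ because $\mu_-\ne\mu_+$. Thus (c) fails. □

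### 6.2 Constants Bounded Independently of the Sparsity Level

To replace $L_{s+1}(f)$ by a fixed multiple of $L_2(f)$, we need to know how a critical neighbor differs from $x$. Part (b) below uses the proximity argument of discrete convex analysis [12].

**Lemma 6.1.** *Suppose $m(B)=1$. Let $x$ be BF with full support $S$ and $\lambda_1(x)>0$. Let $y$ be a critical $1$-neighbor, and put $d=y-x$. There are $i\in S$ and $j\notin S$ such that $y_j\neq0$ and $y$ is supported in $(S\setminus\{i\})\cup\{j\}$. Moreover:*

*(a) If $x_iy_j>0$, or $B$ is type-2, or $B$ is a box, then $\|d\|_0=2$.*

*(b) If $x_iy_j<0$ and $B$ is a generalized polymatroid, then $d=\pm(\alpha e_i+\beta e_j-\rho)$. Here $\alpha,\beta>0$, the vector $\rho\ge0$ is supported in $S\setminus\{i\}$, and $\|\rho\|_1\le\alpha+\beta$.*

*Proof.* Since $R(y)>0$ and $x$ is BF, some $j\notin S$ has $y_j\ne0$. This index is unique because $y\in\mathcal N_1(x)$. The index $i$ exists because $\|y\|_0\le s$. Put $z=x-g/\lambda_1(x)$. By Theorem 5.1 and (5.1),

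$$x,y\in P_D(z).\tag{6.1}$$

(a) If $B$ is a box and $l\in S\setminus\{i\}$, then $x_l$ and $y_l$ both equal the projection of $z_l$ onto the interval defining the box. This proves the claim.

In the other two cases, let $\sigma=\operatorname{sign}(x_iy_j)$. Let $\Pi$ swap coordinates $i,j$ and multiply both by $\sigma$. Then $\Pi D=D$, and (6.1) gives

$$\begin{aligned}0&\le\|\Pi x-z\|^2-\|x-z\|^2=2x_i(z_i-\sigma z_j),\\ 0&\le\|\Pi y-z\|^2-\|y-z\|^2=-2\sigma y_j(z_i-\sigma z_j).\end{aligned}$$

Since $x_i$ and $\sigma y_j$ have the same sign, both expressions vanish. Thus $\Pi y$ and $x$ are both nearest to $z$ in the convex set of points of $B$ supported in $S$. Hence $\Pi y=x$, and $\|d\|_0=2$.

(b) The entries $d_i=-x_i$ and $d_j=y_j$ have the same sign. Suppose they are positive; otherwise interchange $x$ and $y$ in what follows. Recall that $d_0=-\mathbf 1^Td$.

Assume that $d_k>0$ for some $k\in\{0\}\cup(S\setminus\{i\})$. Take $l$ from (G2). Since $d_l<0$, the index $l$ belongs to the same set. With $v=e_k-e_l$, both $x+\varepsilon v$ and $y-\varepsilon v$ therefore lie in $D$ for small $\varepsilon>0$. Replacing $x,y$ by these points changes the sum of their squared distances to $z$ by

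$$-2\varepsilon v^Td+2\varepsilon^2\|v\|^2.$$

As $v^Td>0$, this is negative for small $\varepsilon$, contradicting (6.1). Hence $d_k\le0$ for all such $k$. The inequality $d_0\le0$ is the bound on $\|\rho\|_1$. □

Define $c_1=1$, $c_2=3/2$, and $c_s=4(s-1)/(s+1)$ for $s\ge3$. Note that $1\le c_s<4$.

**Theorem 6.2 (simple $1$-CW ⇒ $c_sL_2(f)$-stationarity).** *Let $x$ be a simple $1$-CW point, for instance an optimal solution of (P).*

*(a) If $B$ is nonnegative, type-2 symmetric or a box, then $x$ is $L$-stationary for all $L\ge L_2(f)$.*

*(b) If $B$ is a generalized polymatroid, then $x$ is $L$-stationary for all $L\ge c_sL_2(f)$.*

*Proof.* In all cases $m(B)=1$, by Theorem 3.1 and Lemma 3.2. If $\|x\|_0<s$, apply Corollary 5.1 or [2, Theorem 5.5]. Otherwise, by Theorem 5.1, it suffices to bound $\lambda_1(x)$, which we may assume positive.

Let $y=x+d$ be a critical $1$-neighbor with $f(x)\le f(y)$. If $\|d\|_0=2$, Lemma 2.1 gives $\lambda_1(x)\le L_2(f)$. Only the situation of Lemma 6.1(b), with $s\ge2$, remains. Put

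$$\nu=\sqrt{\alpha^2+\beta^2},\qquad\theta=\frac{\|\rho\|_1}{\alpha+\beta},\qquad\xi=\frac{\|\rho\|_1}{\sqrt2\,\nu}.$$

Then $0\le\xi\le\theta\le1$, and

$$\pm d=(1-\theta)(\alpha e_i+\beta e_j)+\sum_l\frac{\rho_l}{\alpha+\beta}\big[\alpha(e_i-e_l)+\beta(e_j-e_l)\big].$$

This expresses $d$ as a sum of 2-sparse vectors whose norms add up to

$$(1-\theta)\nu+2\xi\nu\le(1+\xi)\nu.$$

Since $\rho$ has at most $s-1$ nonzero entries, $\|d\|^2\ge\nu^2\big(1+2\xi^2/(s-1)\big)$. Lemma 2.1 now yields

$$\lambda_1(x)\le L_2(f)\,\frac{(1+\xi)^2}{1+2\xi^2/(s-1)}.$$

The derivative of the fraction has the sign of $1-2\xi/(s-1)$. Its maximum on $[0,1]$ is therefore attained at $\xi=1/2$ when $s=2$, and at $\xi=1$ when $s\ge3$. In both cases the maximum is $c_s$. □

**Remark 6.1.** Theorem 6.2(a) contains the theorem of Beck and Hallak. Let $B$ be nonnegative or type-2, and let $x$ be a simple-CW point in their sense. If its support is incomplete, then $x$ is its own critical neighbor. If its support is full, [2, Theorem 5.4 and Lemma 6.2] say that $L$-stationarity is equivalent to $R(y)\le L$ at their one or two test points $y$, which lie in $\mathcal N_1(x)$. By Theorem 5.1, either $x$ or one of those points is critical. In both cases, $x$ is a simple $1$-CW point.

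### 6.3 Examples

In each example, $f$ is a convex quadratic function that is bounded below.

**Example 6.1 (the factor $c_s$ is sharp for $s\ge3$).** Let $n=s+1$, $B=\Delta'_n$ and $\varepsilon>0$. Choose $a>0$ so small that $b=(1-a)/(s-1)$ satisfies $8a\le\varepsilon b$. Set $x=(b\mathbf 1_{s-1},a,0)$, $v=(-\mathbf 1_{s-1},1,1)$ and

$$f(y)=8ay_n+\tfrac12\big(v^T(y-x)\big)^2+\tfrac\varepsilon2\|y-x\|^2.$$

Then $f(x)=0$ and $L_2(f)\le2+\varepsilon$. Every $y\in D$ has a zero entry, and there are three cases.

- If $y_n=0$, then $f(y)\ge0$.
- If $y_s=0$, then $v^T(y-x)=2(y_n-a)$, so $f(y)\ge2(y_n+a)^2\ge0$.
- If $y_l=0$ for some $l<s$, then $f(y)\ge8ay_n+\frac\varepsilon2(y_n^2+b^2)\ge(\varepsilon b-8a)|y_n|\ge0$.

Hence $x$ is optimal. The feasible point $y=x+a\big(\frac2{s-1}\mathbf 1_{s-1},-1,-1\big)$ has $R(y)=2c_s$. Letting $\varepsilon\downarrow0$ shows that $c_s$ cannot be lowered, even for global minimizers over the unit-sum set.

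**Example 6.2 (moment sets may require a factor of order $s$).** Let $s\ge36$ be even, $n=s+1$, and

$$B=\{y\in\Delta'_n:\|ny-\mathbf 1\|\le3/2\}.$$

This is the intersection of $\Delta'_n$ with a Euclidean ball centered at the origin, so it falls under both (b) and (c) of Theorem 3.1. Let $v=(1,-1,\dots,1,-1,0)/\sqrt s$, and define $x\in D$ by

$$nx-\mathbf 1=(\mathbf 1_s/s,\,-1)+\sqrt{5/4-1/s}\;v.$$

The set $Y=\{y\in D:y_n<0\}$ is nonempty, since $2+4/(s-1)<9/4$. For $y\in Y$, the vector $w=ny-\mathbf 1$ has $w_n<-1$ and $w_i=-1$ for some $i\le s$. Its remaining entries have norm at most $1/2$, so $v^Tw\le2/3$. Consequently,

$$n|v^T(y-x)|\ge1/3,\qquad n\|y-x\|\le3.\tag{6.2}$$

Let $Q(y)=\frac12(v^T(y-x))^2+y_n^2/s$. By (6.2) and the compactness of $D$, the ratio $Q(y)/|y_n|$ attains a positive minimum $M$ over $Y$, at some point $y^*$. Then $x$ minimizes $f(y)=My_n+Q(y)$ over $D$, and $L_2(f)=2/s$. However,

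$$R(y^*)=\frac{2Q(y^*)}{\|y^*-x\|^2}\ge\frac1{81}=\frac{s}{162}L_2(f).$$

Thus $L_{s+1}(f)$ cannot be replaced by $o(s)L_2(f)$ for either class.

**Example 6.3 (the exchange number can equal $s$).** Let $s\ge2$, $n=2s$, and $B=\{y:y_i-y_j\le1\text{ for all }i,j\}$. Take $x=(\mathbf 1_s,0)$ and, for $\varepsilon>0$,

$$f(y)=-\sum_{l\le s}y_l+\Big(1+\frac1s\Big)\sum_{l>s}y_l+\frac\varepsilon2\|y-x\|^2.$$

The entries of any $y\in D$ lie in $[\theta-1,\theta]$, where $\theta=\max_ly_l\in[0,1]$. If one of the last $s$ entries of $y$ vanishes, then

$$f(y)\ge-s\theta-(1+1/s)(s-1)(1-\theta)\ge-s=f(x).$$

Hence $x$ is a full $(s-1)$-CW point. Yet $y=(0,-\mathbf 1_s)$ has $R(y)=1/s$, while $L(f)=\varepsilon$ is arbitrarily small. By Theorem 6.1, $m(B)=s$. For this set, fewer than $s$ exchanges do not guarantee stationarity with any fixed multiple of $L(f)$.

## References

[1] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM J. Optim.*, 23(3):1480–1509, 2013.

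[2] A. Beck and N. Hallak. On the minimization over sparse symmetric sets: Projections, optimality conditions, and algorithms. *Math. Oper. Res.*, 41(1):196–223, 2016. Numbering follows the version of December 7, 2014.

[3] A. Beck and N. Hallak. Proximal mapping for symmetric penalty and sparsity. *SIAM J. Optim.*, 28(1):496–527, 2018.

[4] A. Eberhard and V. Roshchina. Orbital geometry in optimisation. arXiv:1410.7940, 2014.

[5] N. Hallak. A path-based approach to constrained sparse optimization. *SIAM J. Optim.*, 34(1), 2024.

[6] J. Kim, M. Tawarmalani, and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse PCA. arXiv:1910.02573, 2019.

[7] M. Kimiaei, S. Shabani, and M. Breuß. Reservoir zero-coordinatewise projected subspace search for minimization over sparse symmetric sets in machine learning. arXiv:2606.28124, 2026.

[8] A. Kyrillidis, S. Becker, V. Cevher, and C. Koch. Sparse projections onto the simplex. In *Proceedings of ICML*, 2013.

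[9] Z. Lu. Optimization over sparse symmetric sets via a nonmonotone projected gradient method. arXiv:1509.08581, 2015.

[10] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[11] A. Mousavi, M. Kimiaei, S. Babaie-Kafaki, and V. Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383, 2026.

[12] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
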